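# The cost of disjoint paths in fault-tolerant virtual backbones

Claude

*Autonomous unpublished manuscript*

## Abstract

A virtual backbone is $r$-robust with latency $s$ if it can relay every message within $s$ hops after fewer than $r$ of its nodes fail. Validi and Buchanan noticed that such a backbone need not contain $r$ disjoint paths of at most $s$ hops. In this paper, we ask how long the disjoint paths can be forced to be. Let $W(r,s)$ be the largest $r$-wide diameter of a graph whose $r$-fault diameter is at most $s$, under vertex failures and hop-based distances. We determine $\log W(r,s)$ up to an absolute constant factor for all $r\ge1$ and $s\ge5$. For fixed $r$, we show that $W(r,s)=(1+o(1))(s/r)^r$. For fixed $s$, the growth in $r$ is almost linear and depends on the parity of $s$. Namely, $W(r,5)=\Theta(r)$, and for $s\ge7$ and $k=\lfloor s/2\rfloor-1$, the order of $\log(W(r,s)/r)$ is $(\log r)^{1-1/k}$ when $s$ is even and $(\log r)^{1-1/k}(\log\log r)^{1/k}$ when $s$ is odd. For $s=6$, a factor $2^{O(\sqrt{\log r})}$ remains between our bounds. The upper bounds also hold for nonadjacent pairs in robust backbones of directed graphs, and the lower bounds come from interval graphs.

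**Keywords:** virtual backbone; fault-tolerant; hop constraint; fault diameter; wide diameter; Menger's theorem; interval graph

## 1 Introduction

A wireless network can guard against the failure of relay nodes in two ways. It can reroute messages once the failures are known, or it can send copies of each message along disjoint paths. Without a limit on path length, Menger's theorem says that both strategies need the same network. With such a limit, they do not.

Validi and Buchanan (2020) formalized the first strategy and gave an integer programming formulation for it. We state their definition for hop-based distances, which we use throughout.

**Definition 1** (robust backbone)**.** *A vertex subset $D$ of a directed graph is an $r$-robust latency-$s$ connected dominating set (CDS) if, whenever $F\subseteq D$ and $|F|<r$, every ordered vertex pair is joined by a path of length at most $s$ with its interior in $D\setminus F$.*

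They also gave an example with $(r,s)=(2,5)$ in which two nodes are not joined by two disjoint paths of length at most five. One may hope that their latency guarantee nevertheless extends to disjoint paths if a few extra hops are allowed.

This hope fails already for $s=5$. Let the nodes be intervals, adjacent when they intersect. Take the points $a=\{0\}$ and $b=\{r-1\}$ and, for $i=1,\dots,r-1$, the relays
$$[i-1,\,i],\qquad [0,\,i-\tfrac12],\qquad [i-\tfrac12,\,r-1].$$
As we will see, the relays form an $r$-robust latency-5 CDS. Yet there is only one collection of $r$ disjoint $a$-$b$ paths, and one of its paths takes $r$ hops.

The general question is conveniently posed using two standard parameters of interconnection networks (Krishnamoorthy and Krishnamurthy, 1987; Hsu, 1994; Xu, 2001).

**Definition 2** (fault diameter and wide diameter)**.** *Let $G=(V,E)$ be an undirected $r$-connected graph.*

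1. *Its $r$-fault diameter is $D_r(G):=\max\{\operatorname{diam}(G-F)\mid F\subseteq V,\ |F|<r\}$.*
2. *Its $r$-wide diameter $d_r(G)$ is the least $d$ such that any two vertices are joined by $r$ internally disjoint paths of length at most $d$.*

We always have $D_r(G)\le d_r(G)$. Our interest is in the other direction.

**Problem:** The cost of disjoint paths.
**Input:** Integers $r\ge1$ and $s\ge5$.
**Question:** How large is $W(r,s):=\sup\{d_r(G)\mid D_r(G)\le s\}$?

### 1.1 Previous Work

Lovász et al. (1978) proved that Menger's theorem holds for paths of length at most $s$ between nonadjacent vertices when $s\le4$, and that it fails for larger $s$. They fix the length and ask how many disjoint paths remain. We fix the number of paths and ask for their length.

Flandrin and Li (1994) bounded $d_2$ in terms of $D_2$ and the diameter. Yin et al. (2005) obtained the sharp bound, whose leading term is $D_2^2/4$. They also treated larger $r$ when $D_{r-1}$ or $D_{r-2}$ equals two. Xie and Xu (2003) gave a polynomial bound for $r=3$.

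The same distinction arises for edge failures (Gouveia and Leitner, 2017), where Chekuri and Jain (2024) exhibit a quadratic loss for one failure. Closest to our work are results on $r$-edge-connected graphs of ordinary diameter $d$. Chuzhoy et al. (2020) note that, for constant $r$, these graphs have $r$ edge-disjoint paths of length polynomial in $d$. Hitron and Parter (2021) give bounds of the forms $(rd)^{O(r)}$ and $(d/r)^{\Omega(r)}$. Exponential growth in $r$, when the diameter is much larger than $r$, is therefore a known phenomenon.

To our knowledge, the leading term of $W(r,s)$ was known only for $r\le2$, and its growth for $r$ larger than $s$ had not been determined. In that range the upper bounds just mentioned are exponential in $r$. We show that the truth is $r^{1+o(1)}$ for each fixed $s\ge5$.

### 1.2 Notation and Terminology

Paths are called disjoint when they are distinct and share no interior vertex. Undirected edges are treated as bidirected, and $\log$ has base two. A point is *inside* an interval if it belongs to its interior.

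A *tiling* of a closed interval $J$ divides it into finitely many closed intervals of positive length, called *tiles*, that overlap only at endpoints. The endpoints inside $J$ are its *breakpoints*. Tiles of different tilings are regarded as different objects.

A *probe* is a finite collection of closed subintervals of $J$, called *cells*, with positive lengths and disjoint interiors. It is a *partition* if its cells cover $J$. Given a family of tilings, the *cost* of a probe is the number of tiles that contain at least one cell. Discarding or enlarging cells cannot increase the cost. Thus a probe with at least $h$ cells can be turned into a partition with exactly $h$ cells, without shortening a cell or increasing the cost.

### 1.3 Our Contributions

In Section 2, we reduce the problem to one about tilings of an interval. One direction uses minimum-cost flow duality, and the other uses interval graphs.

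In Section 3, we show that $\lfloor (s-2)/r\rfloor^r\le W(r,s)\le(3+s/r)^r$. This gives the leading term for every fixed $r$.

In Section 4, we fix $s$. We show that $W(r,5)=\Theta(r)$, and we determine the order of $\log(W(r,s)/r)$ for every $s\ge7$. For $s=6$, we obtain only $r\le W(r,6)\le r\,2^{O(\sqrt{\log r})}$.

In Section 5, we determine the order of $\log W(r,s)$ uniformly over all $r\ge1$ and $s\ge5$.

In Section 6, we conclude with the questions that remain.

## 2 Robust Backbones and Tilings

In this section, we relate graphs to tilings. Roughly, disjoint paths correspond to tilings, and a cheap probe corresponds to a few failures that cause a long delay.

### 2.1 From Graphs to Tilings

**Definition 3** (system)**.** *An $(r,h)$-system with resolution $\eta>0$ is a family of $r-1$ tilings of an interval $J$ for which every probe with $h$ cells, each longer than $\eta$, costs at least $r$. Its span is $|J|/\eta$. The supremum of the spans of $(r,h)$-systems is denoted $\Lambda(r,h)$.*

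The next lemma restates the usual node potentials for minimum-cost flow as intervals.

**Lemma 1.** *Let $G$ be a directed graph with $q\ge1$ disjoint $a$-$b$ paths and no edge $(a,b)$. There exist an integer $\ell$, disjoint $a$-$b$ paths $P_1,\dots,P_{q-1}$, and a closed interval $I_v$ for each $v\ne a$ reachable from $a$ in $G-b$, such that:*

1. *$G$ has $q$ disjoint $a$-$b$ paths of length at most $\ell+1$;*
2. *the intervals of each $P_i$ form a tiling of $[0,\ell]$, and all other intervals have length one;*
3. *the intervals of any $a$-$b$ path cover $[0,\ell]$; and*
4. *some out-neighbor $a'$ of $a$ lies on no $P_i$ and has $I_{a'}=[0,1]$.*

*Proof.* Identify an $a$-$b$ path with its set of interior vertices. Let $T_j$ be the least total size of $j$ disjoint $a$-$b$ paths, and put $\ell=T_q-T_{q-1}$. Removing one path from an optimal collection of $q$ paths leaves at least $T_{q-1}$ vertices. This proves item 1.

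Consider the linear program
$$\max\Big\{\sum_P(\ell-|P|)y_P\ \Big|\ \sum_{P\ni v}y_P\le1\ \ \forall v\ne a,b,\quad y\ge0\Big\}.$$
This is a minimum-cost flow problem with integer capacities. Hence it has an integer optimum, and the increments $T_j-T_{j-1}$ are nondecreasing (Schrijver, 2003, Chapter 12). Its value is $\max_j(j\ell-T_j)$, which is attained at $j=q-1$. Let $P_1,\dots,P_{q-1}$ attain $T_{q-1}$.

Take an optimal dual solution $z\ge0$ and give vertex $v$ the weight $1+z_v$. Dual feasibility says that every $a$-$b$ path has weight at least $\ell$. By complementary slackness, each $P_i$ has weight exactly $\ell$, and $z_v=0$ off these paths.

Let $\alpha_v$ be the least weight of the interior of an $a$-$v$ path in $G-b$. Put $I_v=[\alpha_v,\alpha_v+1+z_v]$. Each $P_i$ is a minimum-weight path, which gives item 2. Along any $a$-$b$ path, the first interval starts at $0$, each later interval starts no later than its predecessor ends, and the last ends at $\ell$ or later. This gives item 3.

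Finally, $a$ has at least $q$ out-neighbors, and all their intervals start at $0$. Each $P_i$ contains only one of them, which gives item 4. □

**Proposition 1** (Reduction to systems)**.** *Let $r\ge1$ and $s\ge5$.*

1. *Suppose a directed graph $G$ has no edge $(a,b)$, and $\operatorname{dist}_{G-F}(a,b)\le s$ whenever $F\subseteq V\setminus\{a,b\}$ and $|F|<r$. Then $G$ has $r$ disjoint $a$-$b$ paths of length at most $\Lambda(r,s-1)+1$.*
2. *$W(r,s)\le\Lambda(r,s-1)+2$.*

*Proof.* For item 1, Menger's theorem allows us to apply Lemma 1 with $q=r$. Partition $[0,\ell]$ into $s-1$ cells longer than one, and let $F$ consist of the vertices whose tiles contain a cell. Every other interval contains at most one of the $s$ endpoints of the cells. So each $a$-$b$ path in $G-F$ has at least $s$ interior vertices, which forces $|F|\ge r$. The tilings thus form an $(r,s-1)$-system of span $\ell$.

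For item 2, let $D_r(G)\le s$. It remains to consider adjacent $a$ and $b$, with $r\ge2$. Delete the edge between them and apply Lemma 1 with $q=r-1$. We may assume $\ell>1$. Restrict the $r-2$ tilings to $[1,\ell]$, and add a tiling with a single tile.

Suppose a partition of $[1,\ell]$ into $s-1$ cells longer than one costs less than $r$. The vertices whose tiles contain a cell then form a set $F$ with $|F|\le r-2$. So $G-F-a$ has an $a'$-$b$ path with at most $s-1$ interior vertices. By items 3 and 4 of Lemma 1, their intervals cover $[1,\ell]$. This is impossible, as each contains at most one of the $s$ endpoints.

Hence $\ell-1\le\Lambda(r,s-1)$. The deleted edge supplies the $r$-th path. □

### 2.2 From Tilings to Graphs

**Definition 4** (robust family)**.** *A family of $r$ tilings of $[0,1]$ is $s$-robust if no two tilings share a breakpoint and every partition into $s-1$ cells costs at least $r$.*

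A family stays robust when $s$ is increased or a one-tile tiling is added. So a construction for $(r,s)$ also serves for all larger parameters.

**Proposition 2** (Graphs from robust families)**.** *Consider an $s$-robust family of $r$ tilings, one of which has $N$ tiles. Let $G$ be the intersection graph of the tiles and the points $a=\{0\}$ and $b=\{1\}$. Then:*

1. *the tilings form the only collection of $r$ disjoint $a$-$b$ paths; and*
2. *$D_r(G)\le s$, and the tiles form the unique minimum $r$-robust latency-$s$ CDS.*

*In particular, $W(r,s)\ge N+1$.*

*Proof.* The breakpoints cut $[0,1]$ into *segments*, each lying in exactly $r$ tiles. Any $a$-$b$ path covers $[0,1]$. So, among $r$ disjoint paths, each has exactly one tile over each segment. From one segment to the next, just one of the $r$ tiles changes, and it is replaced by its successor in the same tiling. The path containing that tile must contain the successor. This proves item 1.

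Now delete a set $F$ of fewer than $r$ tiles. Every segment still lies in a surviving tile. Let $p_0$ be the midpoint of the first segment. Given $p_j$, select a surviving tile that contains $p_j$ and reaches farthest to the right. Unless it reaches $1$, let $p_{j+1}$ be the midpoint of the segment following it.

No surviving tile contains $[p_j,p_{j+1}]$. If $p_{s-1}$ were defined, we would have a probe with $s-1$ cells and cost at most $|F|<r$. Thus at most $s-1$ tiles are selected. They cover $[0,1]$, so any two vertices are joined through them by a path of length at most $s$.

Finally, by Menger's theorem and item 1, every $r$-robust latency-$s$ CDS contains all the tiles. □

**Remark 1.** *All upper bounds below are proved through $\Lambda$. They therefore hold for every pair $(a,b)\notin E$ and every $r$-robust latency-$s$ CDS $D$ of a directed graph, with path interiors in $D$: apply Proposition 1 to $G[D\cup\{a,b\}]$. All lower bounds are proved through Proposition 2, so they hold for minimum backbones of interval graphs.*

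## 3 The Cost When the Number of Failures Is Fixed

In this section, we find the leading term of $W(r,s)$ for fixed $r$.

**Theorem 1.** *For all $r\ge1$ and $s\ge5$,*
$$\Big\lfloor\frac{s-2}{r}\Big\rfloor^r\le W(r,s)\le\Big(3+\frac sr\Big)^r.$$
*In particular, $W(r,s)=(1+o(1))(s/r)^r$ when $r$ is fixed and $s\to\infty$.*

The theorem follows from Propositions 1 and 2 and the next two lemmas. For the upper bound, note that $x^r+2\le(x+4/r)^r$ when $x\ge1$.

**Lemma 2.** *For $h\ge4$, we have $\Lambda(r,h)\le(3+(h-3)/r)^r$.*

*Proof.* Take a system with resolution one on an interval $J_0$ of length $\lambda_0>1$. We build a probe in stages $i=1,2,\dots$, with all tilings initially unused.

Suppose that, at stage $i$, a tile of an unused tiling meets $J_{i-1}$ in length greater than one. Let $J_i$ be a longest such intersection, put $\lambda_i=|J_i|$, and mark its tiling as used. Pack the two parts of $J_{i-1}$ on either side of $J_i$ with cells longer than $\lambda_i$. At least $\lambda_{i-1}/\lambda_i-3$ cells fit.

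At some stage $q\le r$ there is no such tile. Put $\lambda_q=1$, and pack $J_{q-1}$ with at least $\lambda_{q-1}-1$ cells longer than one.

A cell from stage $i$ is too long for the tilings that were unused when that stage began. In each earlier tiling, it lies in the tile that was selected. So the probe costs at most $q-1<r$, and it must have at most $h-1$ cells. Writing $N_i=\lambda_{i-1}/\lambda_i$, we get
$$N_1+\dots+N_q\le h+3q-3.$$
Put $N_i=1$ for $q<i\le r$. Then $N_1,\dots,N_r$ have product $\lambda_0$ and sum at most $h+3r-3$. The inequality of arithmetic and geometric means finishes the proof. □

**Lemma 3.** *If $B\ge1$ is an integer and $s\ge Br+2$, there is an $s$-robust family of $r$ tilings, one of which has at least $B^r$ tiles.*

*Proof.* For $i=1,\dots,r$, give tiling $i$ the breakpoints $(\varphi_i+B^{-i}\mathbb Z)\cap(0,1)$, where the shifts $\varphi_i$ have irrational differences. Suppose a partition costs less than $r$. Let $c_i$ count the tiles of tiling $i$ that contain a cell, so that some $c_q$ is zero. Regard $[0,1]$ as tiling $0$, with $c_0=1$.

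For each cell there is an $i\le q$ such that the cell lies in a tile of tiling $i-1$ but in no tile of tiling $i$. The cell then has a breakpoint of tiling $i$ inside it. A tile of tiling $i-1$ has at most $B$ such breakpoints inside it. So the number of cells is at most $B(c_0+\dots+c_{q-1})\le Br<s-1$. □

## 4 The Cost When the Latency Is Fixed

In this section, we fix $s$ and let $r$ grow. Implied constants may depend on $s$.

**Theorem 2.** *As $r\to\infty$:*

1. *$W(r,5)=\Theta(r)$;*
2. *$r\le W(r,6)\le r\,2^{O(\sqrt{\log r})}$;*
3. *for each fixed $s\ge7$, with $k=\lfloor s/2\rfloor-1$,*
$$\log\frac{W(r,s)}r=\begin{cases}\Theta\big((\log r)^{1-1/k}\big)&\text{if $s$ is even},\\[2pt] \Theta\big((\log r)^{1-1/k}(\log\log r)^{1/k}\big)&\text{if $s$ is odd}.\end{cases}$$

The upper bounds are given in Lemma 5, and the lower bounds in Lemmas 6 and 7.

### 4.1 The Upper Bounds

Rescale an $(r,h)$-system so that it lives on $[-1,2]$. Let $\eta$ be its resolution, and let $U$ be the largest integer with $2^{-U}>\eta$. The span is at most $6\cdot2^U$, so our task is to bound $U$. We may assume $U\ge1$.

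Call a tile *inner* if it lies in $[0,1]$. For integers $u\ge0$, define
$$\begin{aligned}S_u&:=2r+\text{the number of inner tiles of length at least }2^{-u},\\ R_u&:=\text{the total length of the inner tiles shorter than }2^{-u}.\end{aligned}$$
Then $S_u$ is nondecreasing, $R_u$ is nonincreasing, and
$$R_u\le r,\qquad S_u\le3r2^u,\qquad S_{u+1}-S_u\le2^{u+1}(R_u-R_{u+1}).\tag{1}$$

We test the system with a probe whose cells shrink toward a random point. Parity enters because the probe has either one or two central cells.

**Lemma 4** (Random probe)**.** *Let $k\ge1$, let $0\le u_0<\dots<u_k\le U$ be integers, and put*
$$\Phi:=\sum_{j=1}^k2^{-u_j}S_{u_{j-1}+1}.$$

*(a) If $h\le2k+2$, then $1+R_{u_k}\le2\Phi$.*

*(b) If $h\le2k+1$, then $2^{-u_k}S_{u_k}\le3\Phi$.*

*Proof.* Put $\delta_j=2^{-u_j}$ and choose $x$ uniformly from $[0,1]$. For $j=1,\dots,k$, take the *outer* cells
$$[x-\delta_{j-1},\,x-\delta_j]\quad\text{and}\quad[x+\delta_j,\,x+\delta_{j-1}].$$
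Their lengths are at least $\delta_{j-1}/2\ge\delta_j$. For (a), add the central cells $[x-\delta_k,x]$ and $[x,x+\delta_k]$. For (b), add their union as one cell. In both cases the probe has at least $h$ cells longer than $\eta$, so it costs at least $r$.

Almost surely, exactly $r-1$ tiles contain $x$. Let $Z$ count those among them that contain no cell. Let $Y$ count the tiles that contain a cell but not $x$. The cost is $r-1-Z+Y$, so $1+Z\le Y$.

A tile counted by $Y$ contains an outer cell, say $[x+\delta_j,x+\delta_{j-1}]$. Its length is at least $\delta_{j-1}/2$, and its left endpoint lies in $(x,x+\delta_j]$. For a given tile, the latter event has probability at most $\delta_j$. In each tiling, at most two candidate tiles are not inner: one starting in $(0,1]$ and one starting in $(1,1+\delta_j]$. So there are at most $S_{u_{j-1}+1}$ candidates. Summing over $j$ and over both sides gives
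$$1+\mathbb EZ\le\mathbb EY\le2\Phi.$$

A tile shorter than $\delta_k$ contains no cell. Thus $\mathbb EZ\ge R_{u_k}$, which proves (a).

For (b), consider an inner tile with length in $[\delta_k,\delta_{k-1}/2)$. It is too short for the outer cells. With probability $\delta_k$, it contains $x$ at distance less than $\delta_k$ from its left endpoint, and then it does not contain the central cell either. Hence
$$\mathbb EZ\ge\delta_k(S_{u_k}-S_{u_{k-1}+1})\ge\delta_kS_{u_k}-\Phi.\qquad\square$$

To apply the lemma, we look for a scale up to which $S_u$ has been growing steadily. This is a discrete form of the classical rising-sun argument.

**Lemma 5.** *The upper bounds of Theorem 2 hold for $\Lambda(r,s-1)$, and hence for $W(r,s)$.*

*Proof.* For $s=5$, apply Lemma 4(a) with $k=1$, $u_0=0$ and $u_1=U$. This gives $2^U\le2S_1\le12r$.

Now let $s\ge6$ and $k=\lfloor s/2\rfloor-1$. Then $h=s-1$ equals $2k+1$ for even $s$ and $2k+2$ for odd $s$. We may assume that $U$ is large in terms of $k$. Choose parameters as follows.

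| | $\varepsilon$ | $C$ | $t_k$ |
|---|---|---|---|
| $s$ even | $U^{-1/k}$ | $\log(8k)$ | $0$ |
| $s$ odd | $(\log U/U)^{1/k}$ | $\log(8k/\varepsilon)$ | $1$ |

Define $t_{j-1}=\lceil(t_j+C)/\varepsilon\rceil+1$ for $j=k,\dots,1$. In both cases, $t_0=O(C\varepsilon^{-k})=O(U)$. Let $w$ maximize $S_u2^{-\varepsilon u}$ over $0\le u\le U$. We claim that
$$S_w<3r\,2^{k+1+\varepsilon t_0}.\tag{2}$$

Suppose not. Then $w\ge k+1$ by (1). The integers $u_j=\max\{w-t_j,\,j\}$ are strictly increasing, and $u_k=w-t_k$. Moreover,
$$S_{u_{j-1}+1}\le S_w2^{-\varepsilon(t_{j-1}-1)}\le S_w2^{-t_j-C}.$$
When $u_{j-1}=w-t_{j-1}$, the first inequality follows from the choice of $w$. When $u_{j-1}=j-1$, it follows from $S_k\le3r2^k\le S_w2^{-\varepsilon t_0}$. Since $2^{-u_j}\le2^{t_j-w}$, we obtain
$$\Phi\le k\,2^{-C}\,2^{-w}S_w.$$
For even $s$, this contradicts Lemma 4(b). For odd $s$, inequality (1) and the choice of $w$ give
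$$R_{w-1}\ge2^{-w}(S_w-S_{w-1})\ge(1-2^{-\varepsilon})2^{-w}S_w\ge\tfrac\varepsilon2\,2^{-w}S_w>2\Phi,$$
contradicting Lemma 4(a). This proves (2).

It follows that $S_U\le2^{\varepsilon U}S_w\le r\,2^{O(\varepsilon U)}$. On the other hand, Lemma 4(a) with $u_j=U-k+j$ gives $2^U\le2^{k+1}S_U$. Therefore
$$U\le\log r+O(\varepsilon U).$$
In particular, $U=O(\log r)$. Substituting this into the last term completes the proof. □

### 4.2 The Constructions

We begin with the example from the introduction.

**Lemma 6.** *For all $r\ge2$ and $s\ge5$, we have $W(r,s)\ge r$.*

*Proof.* Take one *fine* tiling with $r-1$ equal tiles. For each of these tiles, take a *coarse* tiling whose only breakpoint is the tile's midpoint.

Consider a partition into four cells. Each coarse tiling contributes at least one to the cost. If the fine tiling contributes nothing, then both middle cells have fine breakpoints inside them. A coarse breakpoint lies between these, and its tiling contributes two. So the family is 5-robust, and Proposition 2 applies. □

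For the remaining constructions we use *dyadic families*. Such a family has levels $i=0,\dots,L$, and level $i$ consists of $m_i$ tilings. Their breakpoint sets are
$$\big(\varphi_i+2^{-i}(j/m_i+\mathbb Z)\big)\cap(0,1),\qquad j=0,\dots,m_i-1,$$
where the shifts $\varphi_i$ have irrational differences. No breakpoint is shared, and a tiling of level $L$ has at least $2^L$ tiles. The breakpoints of each level are equally spaced, so every interval $X\subseteq[0,1]$ satisfies:

- **(P1)** the number of level-$i$ breakpoints inside $X$ is within one of $|X|2^im_i$;
- **(P2)** if $|X|\le2^{-i}$, each level-$i$ tiling has at most one breakpoint inside $X$.

Given a partition, let $c(\tau)$ count the tiles of tiling $\tau$ that contain a cell. The *deficit* is the number of tilings with $c(\tau)=0$. The *surplus* is $\sum_\tau\max\{c(\tau)-1,0\}$. The family is $s$-robust exactly when the surplus is at least the deficit for every partition into $s-1$ cells.

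**Lemma 7.** *The lower bounds in item 3 of Theorem 2 hold.*

*Proof.* Let $L$ be large in terms of $s$, and define $\varepsilon=\varepsilon(L)$ by
$$\varepsilon^kL=\frac1{32}\ \ \text{for even $s$},\qquad \varepsilon^kL=\frac{\log L}{2k}\ \ \text{for odd $s$}.$$
Since $k\ge2$, we have $\varepsilon\to0$ and $\varepsilon L/\log L\to\infty$. For all integers $i\ge0$, put
$$\mu_i=2^{\varepsilon L/2+(1-\varepsilon)(L-i)}.$$
Take the dyadic family with $m_0=\lceil\mu_0/\varepsilon\rceil$ and $m_i=\lceil\mu_i\rceil$ for $1\le i\le L$. Then
$$\sum_{i\le u}2^im_i\ge\frac{2^u\mu_u}\varepsilon\quad(0\le u\le L),\qquad\sum_{u<i\le L}m_i\le5\mu_u\quad(u\ge0).\tag{3}$$
The first inequality follows by induction from $2^{-\varepsilon}\ge1-\varepsilon$. The second follows by summing a geometric series. The family has at most $7\mu_0/\varepsilon\le2^{L-\varepsilon L/3}$ tilings. We show that it is $s$-robust.

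Suppose a partition into $s-1$ cells has deficit $\Delta$ and surplus less than $\Delta$. For $j=0,\dots,k$, let $X_j$ be the interval that remains after removing the first $j$ and the last $j$ cells. Put $u_j=\lfloor\log(1/|X_j|)\rfloor$, so that $0=u_0\le\dots\le u_k$. The interval $X_k$ consists of one cell for even $s$ and of two cells for odd $s$. By (P2), no tiling of level at most $u_{k-1}$ is counted in the deficit. Hence $u_{k-1}<L$.

Fix $j\in\{1,\dots,k\}$. Consider a tiling of level at most $u_{j-1}$ with a breakpoint inside $X_j$. It has no other breakpoint inside $X_{j-1}$, so the two end cells of $X_{j-1}$ lie in different tiles. By (P1) and (3),
$$\Delta>\sum_{i\le u_{j-1}}\big(|X_j|2^im_i-1\big)\ge\frac{2^{u_{j-1}-u_j}\mu_{u_{j-1}}}{2\varepsilon}-L.$$
For any integer $w\ge0$, we can rewrite this in terms of $t_j:=w-u_j$ as
$$t_j<\varepsilon t_{j-1}+\log\frac{2\varepsilon(\Delta+L)}{\mu_w}\qquad(j=1,\dots,k).\tag{4}$$

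*Odd $s$.* Take $w=u_k$. As $X_k$ has two cells, only levels greater than $w$ contribute to the deficit. So $w<L$ and $\Delta\le5\mu_w$. Also $L\le\mu_L\le\mu_w$. The last term of (4) is thus at most $\log(12\varepsilon)<0$. Iterating gives
$$0=t_k<\varepsilon^kL+\log(12\varepsilon)=\frac{\log L}{2k}-(1-o(1))\frac{\log L}k,$$
which is false for large $L$.

*Even $s$.* Here $k\ge3$. Put $\nu=\mu_{u_k}$ and $g=u_k-u_{k-1}$. A tiling counted in the deficit has level greater than $u_{k-1}$ and a breakpoint inside $X_k$. By (P1), a level $i$ with $u_{k-1}<i\le\min\{u_k,L\}$ has at most $2\nu2^{-\varepsilon(u_k-i)}+1$ such tilings. The levels greater than $u_k$ have at most $5\nu$ tilings in total. Therefore
$$\Delta+L\le\nu\big(5+2\min\{g,2/\varepsilon\}\big)+2L.\tag{5}$$

First suppose $\nu\ge L$. Take $w=u_k$, and note that $\mu_w\ge1$ implies $w\le2L$. By (5),
$$\frac{2\varepsilon(\Delta+L)}{\mu_w}\le14\varepsilon+4\min\{\varepsilon g,2\}\le16.$$
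Iterating (4) up to $j=k-1$ gives $g=t_{k-1}\le2\varepsilon^{k-1}L+8$. So $\varepsilon g\le\frac1{16}+8\varepsilon<\frac18$. But (4) with $j=k$ now gives
$$2^{-1/8}<2^{-\varepsilon g}<14\varepsilon+4\varepsilon g<14\varepsilon+\tfrac12,$$
which is false for large $L$.

Next suppose $\nu<L$. Then (5) gives $2\varepsilon(\Delta+L)\le16L$. Take $w=u_{k-1}<L$. The last term of (4) is at most $\log(16L)-\varepsilon L/2\le-\varepsilon L/4$. Iterating gives
$$0=t_{k-1}<\varepsilon^{k-1}L-\varepsilon L/4,$$
which is false for large $L$ because $k\ge3$.

So the family is $s$-robust. Given a large $r$, take the largest $L$ with $L-\varepsilon(L)L/3\le\log r$, and add one-tile tilings until there are $r$ tilings. By Proposition 2 and the maximality of $L$,
$$\log\frac{W(r,s)}r\ge L-\log r>\frac{\varepsilon(L+1)\cdot(L+1)}3-1.$$
Since $L+1>\log r$, the definition of $\varepsilon$ gives the stated bounds. □

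## 5 The Cost for All Parameters

In this section, $r$ and $s$ may grow together, and all implied constants are absolute.

**Theorem 3.** *For all $r\ge1$ and $s\ge5$,*
$$\log W(r,s)=\begin{cases}\Theta\big(r\log(2+s/r)\big)&\text{if }r\le16s,\\[4pt] \Theta\Big(\log r+s\,\dfrac{\log(r/s)}{\log\log(r/s)}\Big)&\text{if }r\ge16s.\end{cases}$$

The first case follows from Theorem 1. Its upper bound applies directly, as does its lower bound when $r\le(s-2)/2$. When $(s-2)/2<r\le16s$, use Lemma 3 with $B=2$ and $\lfloor(s-2)/2\rfloor$ tilings, and add one-tile tilings. This gives $\log W(r,s)=\Omega(s)$, as required.

The next two lemmas prove the second case. In both, $r\ge16s$ and $y:=\log(r/s)\ge4$.

**Lemma 8.** *$\log\Lambda(r,s-1)=O(\log r+sy/\log y)$.*

*Proof.* Use the notation of Section 4.1. Let $Q$ be the largest $u\in\{0,\dots,U\}$ with $R_u\ge s$, or zero if there is none. We claim that
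$$Q\le\max\Big\{8y,\ \ 4\log r+16,\ \ \frac{8sy}{\ln(1+2y/9)}\Big\}.\tag{6}$$

Suppose not, and put $\theta=2y/Q\le\frac14$. Let $w$ maximize $R_u2^{\theta u}$ over $0\le u\le Q$. Then $R_w\ge s$ and
$$r2^{\theta w}\ge R_w2^{\theta w}\ge s2^{2y}=r2^y,$$
so $w\ge Q/2$.

Take $k=s$ and $t_k=0$, and define $t_{j-1}=\lceil(t_j+4)/(1-2\theta)\rceil$. Since $t_{j-1}\le(1+4\theta)t_j+9$,
$$t_0\le\frac9{4\theta}\big(e^{4\theta s}-1\big)\le\frac{9Q}{8y}\cdot\frac{2y}9=\frac Q4.$$
The integers $u_j=w-t_j$ are thus strictly increasing, and $u_0\ge Q/4>\log r+4$. By (1),
$$\Phi\le S_0\sum_{j=1}^k2^{-u_j}+\sum_{u=0}^{u_{k-1}}(R_u-R_{u+1})\,2^{u+1}\!\!\sum_{j:\,u_{j-1}\ge u}\!\!2^{-u_j}.$$
The first term is at most $3r2^{-u_0}\le3/16$.

For the second term, fix $u$ and let $j$ be least with $u_{j-1}\ge u$. Then
$$u_j-u=(t_{j-1}-t_j)+(u_{j-1}-u)\ge4+2\theta t_{j-1}+(u_{j-1}-u)\ge4+2\theta(w-u).$$
So the coefficient of $R_u-R_{u+1}$ is at most
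$$2^{u+2-u_j}\le\tfrac14\,2^{-2\theta(w-u)}\le\tfrac14(R_w/R_u)^2,$$
where the last step uses the choice of $w$. Moreover,
$$\sum_{u<w}\frac{R_u-R_{u+1}}{R_u^2}\le\sum_{u<w}\Big(\frac1{R_{u+1}}-\frac1{R_u}\Big)\le\frac1{R_w}.$$
Hence $\Phi\le3/16+R_w/4$, contradicting Lemma 4(a). This proves (6).

If $Q=U$, we are done. Otherwise, $R_{Q+1}<s$. Put $\delta=2^{-Q-1}/(3r)$, and choose $x$ uniformly from $[0,1]$. A tiling has a breakpoint inside the window $[x,x+\delta]$ only if its tile containing $x$ ends within distance $\delta$ of $x$.

We bound the expected number of such tiles. The inner tiles shorter than $2^{-Q-1}$ contribute less than $s$. At most $S_{Q+1}\le1/\delta$ other tiles meet $(0,1)$, and each contributes at most $\delta$. So there is a window inside which at most $s$ tilings have a breakpoint.

Restrict the system to this window, and discard $r-1-s$ tilings that have a single tile there. The cost of each probe in the window drops by exactly $r-1-s$. What remains is an $(s+1,s-1)$-system, so $\delta/\eta\le4^{s+1}$ by Lemma 2. Thus
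$$\log(3/\eta)\le Q+\log r+2s+O(1),$$
and (6) completes the proof. □

**Lemma 9.** *$\log W(r,s)=\Omega(\log r+sy/\log y)$.*

*Proof.* Lemma 6 gives $\log W(r,s)\ge\log r$. Put
$$\theta=\frac{7(66+\log(1+y))}s.$$
If $\theta>1$, then $sy/\log y=O(\log r)$ and we are done. Otherwise, take the dyadic family with
$$L=\lfloor y/\theta\rfloor,\qquad\mu_i=8\cdot2^{\theta(L-i)},\qquad m_i=\lceil\mu_i\rceil.$$
For each level $w$ we have $\sum_{i\ge w}m_i\le4\mu_w/\theta$. In particular, the family has at most $32\cdot2^y/\theta\le r$ tilings. Since $L=\Omega(sy/\log y)$, it suffices to show that the family is $s$-robust.

Suppose a partition into $s-1$ cells has surplus less than its deficit. Let $w$ be the smallest level that contributes to the deficit. Then the surplus is less than $4\mu_w/\theta$.

Group consecutive cells into $\lfloor(s-1)/2\rfloor$ *blocks* of two cells each. By (P2), every block is longer than $2^{-w}$. Sort the blocks by increasing length and, in this order, form $p=\lfloor(s-1)/6\rfloor$ triples. In triple $j$, let $b_j$ be the largest length, and let $X_j$ be the block positioned between the other two. Put $u_j=\lfloor\log(1/b_j)\rfloor$ and $t_j=w-u_j$. Then
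$$1\le t_1\le\dots\le t_p\le L,\qquad|X_j|\ge b_{j-1}>2^{-u_{j-1}-1}\quad(j\ge2).$$

Let $n_j$ count the breakpoints of level $u_j$ inside $X_j$. We claim that the surplus is at least $\frac12\sum_jn_j$. To see this, fix a tiling $\tau$ of level $i$, and list the blocks of length at most $2^{-i}$ from left to right. By (P2), we can select for each a tile of $\tau$ containing one of its cells.

If $u_j=i$, then $X_j$ is in the list and is neither first nor last. If $\tau$ has a breakpoint inside $X_j$, it has exactly one, and the selected tile changes immediately before or after $X_j$. Each change is next to only two blocks. The number of changes is at most the contribution of $\tau$ to the surplus. Summing over $\tau$ proves the claim.

For $j\ge2$, property (P1) gives
$$n_j\ge\tfrac12\,\mu_w\,2^{\theta t_j-(t_j-t_{j-1})}-1.$$
Call $j$ *slow* if $t_j-t_{j-1}\le1+\theta t_j$. A slow index has $n_j\ge\mu_w/4-1\ge\mu_w/8$. So there are fewer than $64/\theta$ slow indices.

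Every other index $j\ge2$ satisfies
$$1+\theta t_j\ge(1+\theta)(1+\theta t_{j-1})\ge2^\theta(1+\theta t_{j-1}).$$
As $\theta t_p\le y$, there are at most $\log(1+y)/\theta$ of these. Altogether,
$$s\le6p+6\le12+\frac{6(64+\log(1+y))}\theta\le\frac{6(66+\log(1+y))}\theta<s,$$
a contradiction. □

## 6 Conclusion

In this paper, we determine how far the hop guarantee of an $r$-robust latency-$s$ CDS extends to $r$ disjoint paths. In the worst case, the required length is about $(s/r)^r$ for fixed $r$, is $2^{\Theta(s)}$ when $r$ and $s$ are comparable, and is $r^{1+o(1)}$ for fixed $s\ge5$.

The network model matters. With weighted delays there is no bound at all for $r\ge2$, as one sees by giving every edge the weight $1/s$ in the examples of Lemma 3 and letting $s$ grow. In unit disk graphs, by contrast, disjoint paths between nonadjacent nodes can be shortened to induced paths. These have $O(s^2)$ vertices by a packing argument, regardless of $r$.

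We have not determined the order of $\log(W(r,6)/r)$. The construction of Lemma 7 fails there because its last case needs $k\ge3$, and we do not know whether $W(r,6)=O(r)$. It would also be interesting to find the constants in item 3 of Theorem 2.
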